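\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\ip#1#2{\langle#1,#2\rangle}
\def\tr{{\rm Tr}}
\def\dom{{\rm Dom}}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\pf{\noindent{\bf Proof.}\ }
\def\qed{\hfill$\Box$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\theproposition{}

\begin{document}

\begin{center}
{\LARGE\bf A critical temperature for uniformly optimum quantum estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Holomorphic, antiholomorphic and real-valued polynomials of the amplitude $\zeta$ of a quantum Gaussian state have uniformly optimum unbiased estimators at every thermal photon number $N$. We ask whether, for other polynomials, the existence of such an estimator can depend on $N$. For every polynomial $\zeta^d h(|\zeta|^2)$ with $d\ge1$, we show that a uniformly optimum estimator exists if and only if the Type R Bhattacharyya bound is attainable, and that this is decided by explicit Stieltjes moment problems. Every monomial outside the three known classes has such an estimator at low temperature and has none at high temperature. For $|\zeta|^2\zeta$ there is a single critical value of $N$. For $\zeta^{d+1}\bar\zeta$ with $d$ large, the estimator disappears and reappears as $N$ grows, and the set of $N$ where it exists has at least $d^2/(4\log d)$ components.
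\end{abstract}

\section{Introduction}

In quantum estimation \cite{helstrom,holevo}, the unbiased measurement with the least variance usually depends on the unknown state. When one measurement is best for all the candidate states, it is called uniformly optimum. We study the existence of such measurements for the quantum Gaussian state with unknown complex amplitude $\zeta$. The mean number $N$ of thermal photons, an increasing function of the temperature, is known.

For the classical Gaussian distribution, every polynomial of the mean has a uniformly optimum estimator, which attains the bound of Bhattacharyya \cite{bhat}. In the quantum case, the heterodyne measurement is uniformly optimum for $\zeta$ \cite{yuen-lax}. Tsuda \cite{tsuda} introduced the quantum Bhattacharyya bounds of Types R and L, and obtained from them uniformly optimum estimators for all holomorphic, antiholomorphic and real-valued polynomials. The bounds have since been extended to a hierarchy of Barankin type \cite{gessner}, and such bounds have been evaluated for Gaussian states \cite{reichert,symmetric}. These later works concern a real parameter and optimality at one point. On the operator side, Hayashi and Sakaguchi \cite{hs} showed that an operator $S$ is subnormal exactly when some measurement has first moment $S$ and second absolute moment $S^\dag S$.

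The three classes of \cite{tsuda} leave out every monomial $\zeta^p\bar\zeta^q$ with $p\ne q$ and $pq\ne0$. The simplest one is $|\zeta|^2\zeta$, which describes the nonlinear polarization induced by laser light in a Kerr medium. Moreover, none of the existence statements in \cite{tsuda} depends on $N$. We ask what happens for the remaining monomials, and whether the temperature can decide the answer. To our knowledge, this has not been considered before.

We will first treat all the polynomials $\zeta^dh(|\zeta|^2)$, $d\ge1$. Attaining a lower bound is sufficient for optimality, but in general it is not necessary. We prove that here it is necessary: if the Type R bound is unattainable, no measurement at all is uniformly optimum. This reduces the question to a moment problem. We will then analyze the dependence of this moment problem on $N$. The three known classes turn out to contain all the monomials which have a uniformly optimum estimator at every temperature. For $|\zeta|^2\zeta$ there is one critical temperature, while for higher monomials the number of transitions can be arbitrarily large.

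Section 2 fixes the problem and recalls the known bounds. Section 3 gives the criterion, and Section 4 gives its consequences. Their proofs are in Appendices A and B, respectively.

\section{Setup}

Let $\{e_j\}_{j\ge0}$ be the number basis, $a$ the annihilation operator, and $\ket\alpha:=e^{-|\alpha|^2/2}\sum_j\alpha^je_j/\sqrt{j!}$ the coherent vector. For a known $N>0$, the model is
\[
 \rho_\zeta:=\frac1{\pi N}\int_\C e^{-|\alpha-\zeta|^2/N}\ket\alpha\bra\alpha\,d^2\alpha,
 \qquad\zeta\in\C .
\]
An estimator is a Positive Operator Valued Measure (POVM) $M$ on $\C$. It is unbiased for $g$ if, for every $\zeta$, the integral $\int z\,\tr[\rho_\zeta M(dz)]$ converges absolutely to $g(\zeta)$. Its variance, possibly infinite, is
\[
 V_\zeta[M]:=\int|z|^2\,\tr[\rho_\zeta M(dz)]-|g(\zeta)|^2 .
\]
We call the integral here the second moment. An unbiased $M$ is uniformly optimum if $V_\zeta[M]\le V_\zeta[M']$ for all $\zeta$ and all unbiased $M'$. No symmetry or further regularity of the estimators is assumed.

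Let $\partial:=\partial/\partial\zeta$ and $\bar\partial:=\partial/\partial\bar\zeta$. For a polynomial $g$ of $\zeta$ and $\bar\zeta$, the Type R bound of any order $k\ge\deg g$ is
\[
 B^R(\zeta):=\sum_{(p,q)\ne(0,0)}\frac{(N+1)^pN^q}{p!\,q!}\,
 |\partial^p\bar\partial^qg(\zeta)|^2 .
\]
The Type L bound $B^L$ is obtained by exchanging $N$ and $N+1$.

\begin{proposition}[Tsuda \cite{tsuda}]
Every unbiased estimator satisfies $V_\zeta[M]\ge B^R(\zeta)$ and $V_\zeta[M]\ge B^L(\zeta)$. The first bound is uniformly attainable for holomorphic $g$, the second for antiholomorphic $g$, and both for real-valued $g$.
\end{proposition}

A real sequence $(m_k)_{k\ge0}$ is a Stieltjes sequence if $m_k=\int x^k\mu(dx)$ for a positive measure $\mu$ on $[0,\infty)$. Let $L$ be the linear functional with $L(x^k)=m_k$. By Stieltjes' theorem \cite{schm}, such a $\mu$ exists if and only if $L(q^2)\ge0$ and $L(xq^2)\ge0$ for all real polynomials $q$. We call the sequence definite if both inequalities are strict for $q\ne0$.

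We write $(x)_k:=x(x+1)\cdots(x+k-1)$. Inner products are antilinear in the first argument.

\section{Criterion for uniform optimality}

Consider
\begin{equation}\label{eq:g}
 g(\zeta)=\zeta^dh(|\zeta|^2),\qquad h(x)=\sum_{l=0}^nh_lx^l,
\end{equation}
where $d\ge1$, $h_l\in\C$ and $h_n\ne0$. These are all the nonzero polynomials with $g(e^{\sqrt{-1}\phi}\zeta)=e^{\sqrt{-1}d\phi}g(\zeta)$. Conjugating the outcome gives the corresponding results for $\bar g$, with Type L in place of Type R. Define
\begin{align}
 P(j)&:=\sum_{l=0}^nh_l\sum_{k=0}^l(-N)^kk!\binom lk\binom{l+d}k\,(l-k)!\binom j{l-k},
 \label{eq:P}\\
 w_j&:=\sqrt{(j+1)_d}\;P(j),\qquad W_j:=|w_j|^2 .\nonumber
\end{align}
Thus $P$ is a polynomial of degree $n$. For $j\ge0$, let $m^{(j)}$ be the sequence
\[
 m^{(j)}_0:=1,\qquad m^{(j)}_k:=W_jW_{j+d}\cdots W_{j+(k-1)d}\quad(k\ge1).
\]

\begin{theorem}\label{th:1}
For $g$ of the form (\ref{eq:g}) and $N>0$, the following are equivalent.
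\begin{itemize}
\item[(i)] $g$ has a uniformly optimum unbiased estimator.
\item[(ii)] Some unbiased estimator attains $B^R$ at one point.
\item[(iii)] Some unbiased estimator attains $B^R$ at every point.
\item[(iv)] $m^{(j)}$ is a Stieltjes sequence for every $j\ge0$.
\end{itemize}
\end{theorem}

The proof is given in Appendix A.

\medskip
If no $W_j$ vanishes, it is enough to check (iv) for $j<d$. Since $m_1^2\le m_0m_2$ for a Stieltjes sequence, a necessary condition is
\begin{equation}\label{eq:mono}
 W_j\le W_{j+d}\qquad\mbox{for all }j\ge0 .
\end{equation}

Condition (iv) is the classical criterion for subnormality of the weighted shift $e_j\mapsto\bar w_je_{j+d}$ \cite{gw,ss}, and its connection with (iii) follows the ideas of \cite{hs,tsuda}. The main new assertion is that (i) implies the other conditions. Its proof adapts the principle of Lehmann and Scheff\'e \cite{ls} that an optimum estimator is stationary under perturbations preserving the mean.

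\section{Application to the monomials}

Let ${\cal N}(g)$ be the set of $N>0$ for which $g$ has a uniformly optimum unbiased estimator.

\begin{theorem}\label{th:2}
If $h$ in (\ref{eq:g}) is not constant, then ${\cal N}(g)$ is bounded. If $g$ is a monomial, then ${\cal N}(g)$ contains all sufficiently small $N>0$. In particular, $\zeta^p\bar\zeta^q$ has a uniformly optimum estimator for every $N$ if and only if $p=0$, $q=0$ or $p=q$.
\end{theorem}

The proof is given in Appendix B.1.

\medskip
For the first monomial outside these classes, the transition occurs once.

\begin{theorem}\label{th:3}
For $\nu\ge1$, let $c_\nu$ be the smallest positive zero of the polynomial
\[
 H_\nu(c):=\det\big[(i+j)!\,((-c)_{i+j})^2\big]_{i,j=0}^\nu .
\]
The sequence $c_\nu/2$ is nonincreasing, its limit $N_*$ satisfies $1/18\le N_*<5/18$, and
\[
 {\cal N}(|\zeta|^2\zeta)=(0,N_*] .
\]
\end{theorem}

The proof is given in Appendix B.2.

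\medskip
For $N\le N_*$, the minimum variance is
\[
 B^R(\zeta)=(5N+4)|\zeta|^4+2(N+1)(3N+1)|\zeta|^2+2N(N+1)^2 .
\]
The optimum estimator owes its existence to the non-uniqueness in a moment problem. Indeed, $m^{(1)}$ is the moment sequence of a product $X$ of three independent gamma variables with shapes $2$, $1-2N$ and $1-2N$. If $\mu$ represents $m^{(0)}$, then $x\mu(dx)/W_0$ represents $m^{(1)}$ and makes $1/x$ integrable. Since $\E[1/X]=\infty$, this measure is not the law of $X$.

For higher monomials, raising the temperature can restore the optimum estimator.

\begin{theorem}\label{th:4}
Let $g(\zeta)=\zeta^{d+1}\bar\zeta$. For every integer $\ell\ge d$, we have $\ell/(d+1)\notin{\cal N}(g)$. If $d$ is sufficiently large, then
\[
 \frac{\ell+1/2}{d+1}\in{\cal N}(g)
 \quad\mbox{for all integers $\ell\ge0$ with }\ \ell+\frac12\le\frac{d^2}{3\log d},
\]
and ${\cal N}(g)$ has at least $d^2/(4\log d)$ connected components. Already for $\zeta^8\bar\zeta$, a uniformly optimum estimator exists at $N=15/16$, but not at $N=7/8$ or $N=1$.
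\end{theorem}

The proof is given in Appendix B.3.

\medskip
For a monomial, ${\cal N}(g)$ does not change if collective measurements on $s$ copies are allowed. Beam splitters transform $\rho_\zeta^{\otimes s}$ into $\rho_{\sqrt s\zeta}\otimes\rho_0^{\otimes(s-1)}$, and $g$ is homogeneous. Hence, above $N_*$, no sample size gives a uniformly optimum estimator for $|\zeta|^2\zeta$.

We do not know whether uniform optimality forces one of the two bounds to be attained for polynomials without phase symmetry.

\bigskip\bigskip
\noindent{\LARGE\bf Appendices}

\appendix
\section{Proof of Theorem 1}

Let $\rho_{jk}(\zeta):=\ip{e_j}{\rho_\zeta e_k}$. Completing the square gives
\[
 \rho_{jk}(\zeta)=\frac{e^{-|\zeta|^2/(N+1)}}{(N+1)\sqrt{j!k!}}\,\E[\alpha^j\bar\alpha^k],
\]
where $\alpha$ is complex Gaussian with mean $\zeta/(N+1)$ and variance $N/(N+1)$. Hence, for real $t$,
\begin{equation}\label{eq:deg}
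 e^{t^2/(N+1)}\rho_{jk}(t)\mbox{ is a real polynomial of degree exactly }j+k .
\end{equation}
The diagonal entries $p_j(|\zeta|):=\rho_{jj}(\zeta)$ are positive and have all moments in $j$ finite, and $p_j(0)=N^j/(N+1)^{j+1}$. The average of $\rho_\zeta$ over a circle $|\zeta|=t$ is diagonal.

Let $T:=P(a^\dag a)a^d$, with entries $T_{jk}=w_j\delta_{k,j+d}$. Formula (\ref{eq:P}) says that $\bra\alpha T\ket\alpha=(e^{-N\partial\bar\partial}g)(\alpha)$, so that $\tr[\rho_\zeta T]=g(\zeta)$.

\begin{lemma}\label{lem:unb}
Let $M$ have a finite first absolute moment in every $\rho_\zeta$, and put $M_{jk}:=\ip{e_j}{M(\cdot)e_k}$. Then $M$ is unbiased if and only if $\int zM_{jk}(dz)=T_{jk}$ for all $j,k$. In this case
\begin{equation}\label{eq:R}
 V_\zeta[M]\ge\sum_jp_j(|\zeta|)W_j-|g(\zeta)|^2=B^R(\zeta),
\end{equation}
and equality at one point implies equality at all points.
\end{lemma}

\pf
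Integrability at $\zeta=0$ and the Schwarz inequality give
\[
 \int(1+|z|)\,|M_{jk}|(dz)\le{\rm const}\cdot(1+1/N)^{(j+k)/2}.
\]
Therefore coherent vectors can be expanded under the integral sign. With $t_{jk}:=\int zM_{jk}(dz)$, we get
\[
 \int z\bra\alpha M(dz)\ket\alpha
 =e^{-|\alpha|^2}\sum_{j,k}t_{jk}\frac{\bar\alpha^j\alpha^k}{\sqrt{j!k!}} .
\]
By completeness of the classical Gaussian shift family, $M$ is unbiased exactly when this function is $\bra\alpha T\ket\alpha$, that is, when $t_{jk}=T_{jk}$.

By Naimark's theorem, $M$ is the compression of the spectral measure of a normal operator $Z$ on a larger space. If $\ket\alpha\in\dom Z$, the same expansion shows that the projection of $Z^\dag\ket\alpha$ to the original space is $T^\dag\ket\alpha$. Since $\|Z\ket\alpha\|=\|Z^\dag\ket\alpha\|$,
\[
 \int|z|^2\bra\alpha M(dz)\ket\alpha\ge\bra\alpha TT^\dag\ket\alpha .
\]
For the other $\alpha$, the left side is infinite. Since $TT^\dag={\rm diag}(W_j)$, averaging over $\alpha$ gives the inequality in (\ref{eq:R}). Equality at one $\zeta$ means equality for almost all $\alpha$, and hence at every $\zeta$.

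Finally, the operator $T_{u,v}:=e^{-Nuv}e^{va^\dag}e^{ua}$ has mean $g_{u,v}:=e^{u\zeta+v\bar\zeta}$, and normal ordering gives
\[
 \tr[\rho_\zeta T_{u,v}T_{u',v'}^\dag]
 =g_{u,v}\,\overline{g_{u',v'}}\;e^{(N+1)u\bar u'+Nv\bar v'} .
\]
Comparing Taylor coefficients, we obtain $\tr[\rho_\zeta TT^\dag]=|g(\zeta)|^2+B^R(\zeta)$.
\qed

A {\em radial system} consists of a self-adjoint operator $R\ge0$ on a Hilbert space ${\cal K}$ and unit vectors $f_j\in\dom R$, $j\ge0$, such that $\ip{f_j}{Rf_{j+d}}=w_j$. We put $s_j:=\|Rf_j\|^2$. By the Schwarz inequality,
\begin{equation}\label{eq:tight}
 s_j\ge W_j,\quad\mbox{with equality if and only if }Rf_j=\bar w_jf_{j+d}.
\end{equation}
Let $\chi_j:=e^{-\sqrt{-1}j\phi}\in L^2(d\phi/2\pi)$ for $j\in\mathbb Z$. The operator $\tilde Z:=R\otimes e^{\sqrt{-1}d\phi}$ is normal, and $\tilde Z(f\otimes\chi_j)=Rf\otimes\chi_{j-d}$.

\begin{lemma}\label{lem:rad}
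(a) If $M$ is unbiased and $V_0[M]<\infty$, there is a radial system such that the average of the second moment of $M$ over $|\zeta|=t$ is $\sum_jp_j(t)s_j$ for every $t$.

(b) Let a radial system satisfy $\sum_jp_j(t)s_j<\infty$ for all $t$. Let $v_j$, $j\ge0$, be mutually orthogonal finite sums of vectors $f\otimes\chi_l$ with $f\in\dom R$. Suppose that $v_j=f_j\otimes\chi_j$ for all but finitely many $j$, that $\|v_j\|^2\le\beta$, and that $\ip{v_j}{\tilde Zv_k}=T_{jk}$. Then there is an unbiased estimator with second moment
\begin{equation}\label{eq:second}
 \beta\sum_{j,k}\rho_{kj}(\zeta)\ip{\tilde Zv_j}{\tilde Zv_k}.
\end{equation}
In particular, the choice $v_j=f_j\otimes\chi_j$, $\beta=1$ gives the second moment $\sum_jp_j(|\zeta|)s_j$.
\end{lemma}

\pf
(a) Take $Z$ as in the previous proof. Since $p_j(0)>0$, each $e_j$ is in $\dom Z$. Write $Z=UR$, where $R=|Z|$ and $U$ is a unitary commuting with $R$. Put $f_j:=U^{\lfloor j/d\rfloor}e_j$. Then $\ip{f_j}{Rf_{j+d}}=\ip{e_j}{Ze_{j+d}}=w_j$ and $s_j=\int|z|^2M_{jj}(dz)$.

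(b) The map $F:e_j\mapsto v_j$ satisfies $F^\dag F\le\beta$. If $\Pi$ is the spectral measure of $\beta\tilde Z$, then
\[
 M(\cdot):=\beta^{-1}F^\dag\Pi(\cdot)F+\delta_0(\cdot)(I-\beta^{-1}F^\dag F)
\]
is a POVM. Its second moment is (\ref{eq:second}). This sum has finitely many nonzero off-diagonal terms and converges. Also $\int zM_{jk}(dz)=T_{jk}$, so Lemma \ref{lem:unb} applies.
\qed

We will use two standard inequalities, in the manner of Krein's criterion for indeterminate moment problems \cite{schm}. Let $C$ be a standard Cauchy variable. For a polynomial $q\ne0$ and $y>0$,
\begin{equation}\label{eq:poisson}
 \log|q(-y)|\le\E\log|q(yC^2)| .
\end{equation}
This follows by factoring $u\mapsto q(yu^2)$, because $\E\log|C-u_0|\ge\log|\sqrt{-1}-u_0|$ for all $u_0\in\C$. For a probability density $\varphi$ and functions $G>0$ and $f\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
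 \int\varphi\log f\le\log\int fG+\int\varphi\log(\varphi/G).
\end{equation}

Let $D:=d+2n$ and let $z_1,\dots,z_n$ be the zeros of $P$. Let $b_1,\dots,b_D$ be the numbers $1,\dots,d,-z_1,-\bar z_1,\dots,-z_n,-\bar z_n$. Then
\begin{equation}\label{eq:gamma}
 m^{(j)}_k=\kappa^k\prod_{l=1}^D(\beta_l)_k,\qquad
 \beta_l:=\frac{j+b_l}d,\quad\kappa:=|h_n|^2d^D .
\end{equation}
If all $\beta_l$ are positive, these are the moments of $\kappa$ times a product of independent gamma variables with shapes $\beta_l$.

\begin{lemma}\label{lem:tail}
For all sufficiently large $j$, $m^{(j)}$ is a Stieltjes sequence.
\end{lemma}

\pf
The case $n=0$ follows from (\ref{eq:gamma}), so let $D\ge3$. In a given residue class modulo $d$, fix $j$ with ${\rm Re}\,\beta_l>1$ for all $l$. Let $G$ be the inverse Mellin transform of $\prod_l\Gamma(s+\beta_l-1)$, a Meijer function $G^{D,0}_{0,D}$. It is real, continuous and integrable on $(0,\infty)$, and $\int x^kG\,dx=\prod_l\Gamma(k+\beta_l)$. By \cite[Section 5.7]{luke}, $G(x)\sim Kx^\sigma\exp(-Dx^{1/D})$ as $x\to\infty$, with $K>0$ and $\sigma$ real. Choose $x_0>0$ such that $G>0$ on $[x_0,\infty)$.

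Let $q$ be a real polynomial and $y\in[x_0,2x_0]$. Apply (\ref{eq:poisson}) to $q(2x_0+\cdot)$, and apply (\ref{eq:jensen}) on $[2x_0,\infty)$ to the density $\varphi$ of $2x_0+yC^2$. The last term of (\ref{eq:jensen}) is bounded uniformly in $y$, because $\E|C|^{2/D}<\infty$. Thus
\[
 \max_{[0,x_0]}q^2\le K'\int_{2x_0}^\infty q^2G\,dx
\]
with $K'$ independent of $q$. For an integer $r\ge0$, it follows that
\[
 \int_0^\infty x^rq^2G\,dx\ge
 x_0^r\Big(2^r-K'\int_0^{x_0}|G|\,dx\Big)\int_{2x_0}^\infty q^2G\,dx .
\]
For all large $r$ this is nonnegative for every $q$. By Stieltjes' theorem, $m^{(j+rd)}$ is then a Stieltjes sequence.
\qed

\subsection*{Proof of Theorem 1}

By Lemma \ref{lem:unb}, (ii) and (iii) are equivalent and imply (i).

\subsubsection*{(iv) implies (iii)}

By (\ref{eq:mono}), the indices with $W_j=0$ form a finite initial segment of each residue class. For these indices, take $f_j$ in a summand on which $R=0$. Let $j$ be the first index of the class with $W_j>0$, and let $\mu$ represent $m^{(j)}$. On $L^2(\mu)$, let $R$ be multiplication by $\sqrt x$ and put
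\begin{equation}\label{eq:model}
 f_{j+kd}:=\frac{x^{k/2}}{\bar w_j\bar w_{j+d}\cdots\bar w_{j+(k-1)d}}\qquad(k\ge0).
\end{equation}
The direct sum over the classes is a radial system with $s_j=W_j$ for all $j$. Lemma \ref{lem:rad}(b) gives an estimator attaining (\ref{eq:R}) everywhere.

\subsubsection*{(i) implies (iv)}

Let $M$ be uniformly optimum. It suffices to find a radial system with $s_j=W_j$ for all $j$. Indeed, (\ref{eq:tight}) then gives $m^{(j)}_k=\|R^kf_j\|^2$, and (iv) follows from the spectral theorem.

\medskip\noindent
{\bf Step 1. Equality for large \boldmath$j$.}
Choose $j_0$ such that, for all $j\ge j_0$, $m^{(j)}$ is a Stieltjes sequence, $W_j>0$, and $W_j>W_i$ for all $i<j$. We first construct a competitor. For $j\ge j_0$, define $R'$ and $f'_j$ as in (\ref{eq:model}). For $j=j_0-1,\dots,0$, put successively
\[
 f'_j:=\frac{\bar w_jR'f'_{j+d}}{\|R'f'_{j+d}\|^2}+\gamma_ju_j .
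\]
Here $u_j$ is a unit eigenvector of $R'$ in a new orthogonal summand, and $\gamma_j>0$ normalizes $f'_j$. This is possible as long as $\|R'f'_{j+d}\|>|w_j|$. We maintain that condition by taking the eigenvalue of each $u_j$ large enough. All the vectors lie in the domain of every power of $R'$. We obtain a radial system with $s'_j=W_j$ for $j\ge j_0$, and hence an unbiased estimator with finite variance everywhere. So $M$ also has finite variance everywhere.

Rotating the state by $\phi$ and the outcome by $-d\phi$ preserves unbiasedness. Therefore $V_\zeta[M]$, being the minimum variance, depends only on $|\zeta|$. Let $(R,f_j)$ be the radial system of Lemma \ref{lem:rad}(a). The minimum second moment at $\zeta$ is then $\sum_jp_j(|\zeta|)s_j$. Comparison with the competitor gives
\[
 \sum_{j\ge0}p_j(t)(s_j-W_j)\le\sum_{j<j_0}p_j(t)(s'_j-W_j).
\]
Each term on the left is nonnegative. Letting $t\to\infty$ and using (\ref{eq:deg}), we find
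\begin{equation}\label{eq:large}
 s_j=W_j,\qquad Rf_j=\bar w_jf_{j+d}\qquad(j\ge j_0).
\end{equation}

\medskip\noindent
{\bf Step 2. A perturbation which breaks the phase symmetry.}
Put $f_j:=0$ for $j<0$. We claim that, for every $i\ge0$, $f_i\in\dom R^2$ and
\begin{equation}\label{eq:span}
 Rf_{i-d},\ R^2f_i\in{\rm span}\{f_i,\,Rf_{i+d}\}.
\end{equation}
Let $y\in\dom R$ be orthogonal to $f_i$ and $Rf_{i+d}$, and put $\eta:=\ip{Rf_{i-d}}y$. Fix $k>\max(i,j_0)+d$. By (\ref{eq:large}), the vector $u:=Rf_{k+d}-w_kf_k$ is in $\dom R$. It is orthogonal to $f_k$, and $\|u\|^2=W_{k+d}-W_k>0$. The vector $y':=-\bar\eta u/\|u\|^2$ therefore satisfies
\[
 \ip{f_k}{y'}=\ip{Rf_{k-d}}{y'}=0,\quad
 \ip{y'}{Rf_{k+d}}=-\eta,\quad
 \ip{Rf_k}{Ry'}=-w_k\bar\eta .
\]
For real $\epsilon$, let
\[
 v_{k+d}:=f_{k+d}\otimes\chi_{k+d}+\epsilon\,y\otimes\chi_i,\qquad
 v_{i-d}:=f_{i-d}\otimes\chi_{i-d}+\epsilon\,y'\otimes\chi_k ,
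\]
and let $v_j:=f_j\otimes\chi_j$ for the other $j$. If $i<d$, then $\eta=0$ and all terms with the index $i-d$ are omitted.

The $v_j$ are mutually orthogonal, with squared norms $1+O(\epsilon^2)$. The entries $\ip{v_p}{\tilde Zv_q}$ have no term of order $\epsilon^2$, since $k-i>d$. Terms of order $\epsilon$ can occur only at
\[
 (p,q)=(k+d,\,i+d),\quad(k-d,\,i-d),\quad(i-d,\,k+d).
\]
Their coefficients are $\ip y{Rf_{i+d}}$, $\ip{Rf_{k-d}}{y'}$ and $\eta+\ip{y'}{Rf_{k+d}}$, which all vanish. Hence Lemma \ref{lem:rad}(b) applies with $\beta=1+O(\epsilon^2)$. At a real point $t$, it gives the second moment
\[
 \sum_jp_j(|t|)s_j+2\epsilon\,{\rm Re}\big[\rho_{k+d,i}(t)\ip{Rf_i}{Ry}
 -\rho_{i-d,k}(t)\,w_k\bar\eta\big]+O(\epsilon^2).
\]
By optimality, the coefficient of $\epsilon$ vanishes for every $t$. By (\ref{eq:deg}), the two real functions of $t$ in it are linearly independent. Replacing also $y$ by $\sqrt{-1}y$, we obtain $\ip{Rf_i}{Ry}=0$ and $\eta=0$.

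Thus the functionals $\ip{Rf_i}{R\,\cdot\,}$ and $\ip{Rf_{i-d}}{\cdot\,}$ on $\dom R$ are linear combinations of $\ip{f_i}{\cdot\,}$ and $\ip{Rf_{i+d}}{\cdot\,}$. Since $R$ is self-adjoint, the claim follows.

\medskip\noindent
{\bf Step 3. Downward induction.}
By the support of a vector, we mean the support of its spectral measure for $R$. For $j\ge j_0$, the support of $f_j$ is infinite, since $\|R^kf_j\|^2=m_k^{(j)}$ grows faster than any geometric sequence.

Suppose that $j\ge0$ and that $f_{j+d}$ has infinite support. Then $f_{j+d}$ and $R^2f_{j+d}$ are independent, so they span the space in (\ref{eq:span}) for $i=j+d$. Using also (\ref{eq:span}) for $i=j$, we find scalars $\lambda_1,\dots,\lambda_4$ with
\[
 Rf_j=(\lambda_1R^2+\lambda_2)f_{j+d},\qquad(R^2-\lambda_3)f_j=\lambda_4Rf_{j+d}.
\]
Eliminating $f_j$ on each bounded spectral subspace of $R$ shows that
\[
 (r^2-\lambda_3)(\lambda_1r^2+\lambda_2)=\lambda_4r^2
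\]
on the support of $f_{j+d}$. Hence $\lambda_1=0$, and so $Rf_j=\bar w_jf_{j+d}$. If $w_j\ne0$, then $f_j$ has infinite support and the induction continues.

If $w_j=0$, then $Rf_j=0$. We show that $Rf_i=0$ for all smaller $i$ in the class. Suppose $j\ge d$. By (\ref{eq:span}) for $i=j-d$, the vector $f_{j-d}$ is an eigenvector of $R$. By (\ref{eq:span}) for $i=j$, $Rf_{j-d}$ is a combination of $f_j$ and $Rf_{j+d}$. The coefficient of $Rf_{j+d}$ is zero, because this vector has infinite support. So $Rf_{j-d}\in\ker R$, which implies $Rf_{j-d}=0$. From then on, $Rf_{i+d}=Rf_i=0$ and (\ref{eq:span}) give $Rf_{i-d}\in\ker R$, so that $Rf_{i-d}=0$. For all these indices $s_i=W_i=0$.

Therefore $s_j=W_j$ for every $j$.
\qed

\section{Proofs of Theorems 2, 3 and 4}

Let $L_j$ be the functional with $L_j(x^k)=m^{(j)}_k$, so that $L_j(xq)=W_jL_{j+d}(q)$. Define
\[
 \Delta_j:=\inf\{L_j(Q^2)\mid Q\mbox{ a real polynomial},\ Q(0)=1\}.
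\]
Passing from $m^{(j+d)}$ to $m^{(j)}$ is a backward extension of a moment sequence, for which see \cite{wright} and \cite[Lemma 2.4.1]{bjjs}. We need a quantitative version.

\begin{lemma}\label{lem:back}
Suppose that $W_j>0$ and that $m^{(j+d)}$ is definite. Then $m^{(j)}$ is a Stieltjes sequence if and only if $\Delta_j\ge0$, and it is definite if $\Delta_j>0$.

For $\nu\ge1$, let $Q_\nu=\prod_{i=1}^\nu(1-x/x_i)$, $x_i>0$, be the orthogonal polynomial of degree $\nu$ for $L_{j+d}$. Put $\tau_\nu:=\sum_i1/x_i$ and $J_\nu:=1-L_j(Q_\nu^2)$. Then $Q_\nu$ minimizes $L_j(Q^2)$ under $Q(0)=1$ and $\deg Q\le\nu$, so that $J_\nu$ increases to $1-\Delta_j$. If $\Delta_{j+2d}>0$, then
\begin{equation}\label{eq:rec}
 \tau_\nu^2\le\frac{J_\nu}{W_jW_{j+d}\,\Delta_{j+2d}},\qquad
 1-\Delta_j\le\frac{W_j}{W_{j+d}\,\Delta_{j+2d}} .
\end{equation}
\end{lemma}

\pf
Both $L_j(xq^2)$ and $L_j(x^2q^2)$ are positive for $q\ne0$, so the first assertion follows from Stieltjes' theorem. For $\deg q<\nu$, orthogonality gives $L_j(xqQ_\nu)=0$. Hence
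\[
 L_j((Q_\nu+xq)^2)=L_j(Q_\nu^2)+L_j(x^2q^2),
\]
which proves minimality. Take $q=(1-Q_\nu)/x$, for which $q(0)=\tau_\nu$ and $q(x_i)=1/x_i$. Then $J_\nu=L_j(x^2q^2)=L_j(xq)$. The first expression is at least $W_jW_{j+d}\Delta_{j+2d}\tau_\nu^2$. By Gauss quadrature for $L_{j+d}$, the second is $W_j$ times a weighted mean of the $1/x_i$, so $J_\nu\le W_j\tau_\nu$. Eliminating $\tau_\nu$ and letting $\nu\to\infty$ gives the second inequality in (\ref{eq:rec}).
\qed

Products of three or more gamma variables are known not to be determined by their moments; see \cite{lin}. The next lemma is an explicit estimate behind this fact.

\begin{lemma}\label{lem:cos}
Let $n\ge1$, and suppose that all zeros of $P$ are real and smaller than $j$. With $\beta_l$ as in (\ref{eq:gamma}), put $A_j:=\sum_l\beta_l$. Then $m^{(j)}$ is definite and
\[
 \Delta_j\ge\big(\cos(\pi/D)\big)^{A_j}.
\]
\end{lemma}

\pf
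By (\ref{eq:gamma}), $m^{(j)}$ is the moment sequence of $X=\kappa X_1\cdots X_D$, where the $X_l$ are independent gamma variables. So it is definite, and so is $m^{(j+d)}$. For $s>0$, the relative entropy of the law of $(sX_l)_l$ with respect to that of $(X_l)_l$ is $A_j(s-1-\log s)$. For $Q_\nu$ of Lemma \ref{lem:back}, (\ref{eq:jensen}) gives
\[
 \E\log Q_\nu(s^DX)^2\le\log L_j(Q_\nu^2)+A_j(s-1-\log s).
\]
Put $\theta:=\cos(\pi/D)$ and average over $s=\theta|C|^{2/D}$, with $C$ independent of $X$. Since $\E|C|^{2/D}=1/\theta$ and $\E\log|C|=0$, the last term becomes $-A_j\log\theta$. By (\ref{eq:poisson}), the left side becomes at least $\E\log Q_\nu(-\theta^DX)^2$. This is nonnegative because all $x_i$ are positive. Thus $L_j(Q_\nu^2)\ge\theta^{A_j}$ for every $\nu$.
\qed

\subsection{Proof of Theorem 2}

\subsubsection*{High temperature}

If $N\to\infty$ and $j/N\to x>0$, then (\ref{eq:P}) gives
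\[
 N^{-D}W_j\to|h_n|^2(n!)^2\,x^d\,{\cal L}_n^{(d)}(x)^2,
\]
where ${\cal L}_n^{(d)}$ is the Laguerre polynomial. Since $n\ge1$, it has a smallest positive zero $\xi$. Take multiples $j<j'$ of $d$ with $j/N\to\xi/2$ and $j'/N\to\xi$. Then $W_j>W_{j'}$ for all large $N$, so (\ref{eq:mono}) fails.

\subsubsection*{Low temperature}

By the Proposition and conjugation, it suffices to treat $h(x)=x^n$ with $n\ge1$. At $N=0$, the real polynomial $P$ has the simple zeros $0,\dots,n-1$. Hence, for small $N$, its zeros are real and lie in $(-1,n)$. By Lemma \ref{lem:cos}, $m^{(j)}$ is definite for $j\ge n$. Moreover, there is $\delta\in(0,1/2]$, independent of small $N$, with $\Delta_j\ge\delta$ for $n\le j<n+2d$.

For each fixed $j$, (\ref{eq:P}) shows that $|P(j)|$ has exact order $N^{\max(n-j,0)}$ as $N\to0$. Thus, for small $N$, we have $0<W_j/W_{j+d}\le\delta/2$ for all $j<n$. Lemma \ref{lem:back} now shows, successively for $j=n-1,\dots,0$, that $\Delta_j\ge1/2\ge\delta$ and that $m^{(j)}$ is definite. So (iv) of Theorem \ref{th:1} holds.

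The last assertion of the theorem follows from the first and the Proposition.
\qed

\subsection{Proof of Theorem 3}

Put $c:=2N$. Here $d=1$, $W_j=(j+1)(j-c)^2$ and $m^{(0)}_k=k!\,((-c)_k)^2$. If $c\ge1$, then $W_{j-1}>W_j$ for $j=\lfloor c\rfloor$. If $2-\sqrt2<c<1$, then $W_0>W_1$. In both cases (\ref{eq:mono}) fails. So we may assume
\[
 0<c\le2-\sqrt2<0.586 .
\]
By Lemma \ref{lem:cos}, $m^{(j)}$ is definite for $j\ge1$, and $\Delta_2\ge2^{2c-7}$. Let $J_\nu(c)$ be as in Lemma \ref{lem:back} for $j=0$. By Theorem \ref{th:1}, a uniformly optimum estimator exists if and only if $J_\nu(c)\le1$ for all $\nu$.

By the Schur complement formula,
\[
 1-J_\nu(c)=H_\nu(c)\big/\det[m^{(0)}_{i+j}]_{i,j=1}^\nu ,
\]
and the denominator is positive for $0<c<1$. In particular, $J_\nu$ is smooth there. By (\ref{eq:rec}) and $Q_1=1-x/W_1$,
\[
 \frac{c^2}{2(1-c)^2}=J_1(c)\le J_\nu(c)\le\frac{2^{6-2c}c^2}{(1-c)^2}.
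\]
Hence $J_\nu(c)<1$ for $c\le1/9$, and $J_\nu(2-\sqrt2)\ge1$. We will prove that
\begin{equation}\label{eq:cross}
 J_\nu(c)=1\quad\mbox{implies}\quad J_\nu'(c)>0 .
\end{equation}
Granting this, $c_\nu$ is the only solution of $J_\nu=1$ in $(0,2-\sqrt2]$, and $J_\nu(c)\le1$ is equivalent to $c\le c_\nu$. Since $J_\nu\le J_{\nu+1}$, the $c_\nu$ decrease to a limit which is at least $1/9$. At $c=5/9$ we have $81(W_0,\dots,W_3)=(25,32,507,1936)$, and
\[
 J_2=\frac{W_0}{W_1}\Big(1+\frac{(W_2-W_1)^2}{W_2(W_3-W_2)}\Big)>1.02 .
\]
So $c_2<5/9$, and the theorem follows.

\subsubsection*{Proof of (\ref{eq:cross})}

Fix $c$ with $J_\nu(c)=1$, and let $Q:=Q_\nu$ and $\tau:=\tau_\nu$ at this $c$. Put
\[
 \Phi(y):=\int_0^\infty Q(xy)^2e^{-x}dx\ge0,\qquad y_0:=2^{c-4}c(1-c).
\]
The first inequality in (\ref{eq:rec}) gives $2\tau y_0\le1$. Let $\sigma_k$ be the elementary symmetric functions of the numbers $1/x_i$, each taken twice. Then $\Phi(y)=\sum_k(-1)^kk!\,\sigma_ky^k$ and $(k+1)\sigma_{k+1}\le\sigma_1\sigma_k=2\tau\sigma_k$. For $0\le y\le y_0$ the terms of this alternating sum do not increase in size, so $\Phi(y)\le1$. Together with $\Phi\ge0$, this gives
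\begin{equation}\label{eq:sign}
 (1-\Phi(y))\log(y_0/y)\ge-\log^+(y/y_0)\qquad(y>0).
\end{equation}

Let $Y:=Y_1Y_2$, where $Y_1,Y_2$ are independent gamma variables with shape $1-c$. Since $m^{(0)}_k=c^2k!\,\E[Y^{k-1}]$ for $k\ge1$,
\[
 1-L_0(Q^2)=c^2\,\E\Big[\frac{1-\Phi(Y)}Y\Big].
\]
When $c$ varies and $Q$ is kept fixed, this is at most $J_\nu$, with equality at the chosen $c$. So the two derivatives agree there. With $\psi:=\Gamma'/\Gamma$, we obtain
\begin{align}
 J_\nu'(c)
 &=c^2\,\E\Big[\frac{1-\Phi(Y)}Y\Big(\frac2c+2\psi(1-c)-\log Y\Big)\Big]\nonumber\\
 &\ge\Big(\frac2c+2\psi(1-c)-\log y_0\Big)-c^2\,\E\Big[\frac{\log^+(Y/y_0)}Y\Big],
 \label{eq:der}
\end{align}
using $J_\nu(c)=1$ and (\ref{eq:sign}).

We estimate the two terms with the tabulated values $\psi(1.4)>-0.062$, $\Gamma(0.9)<1.069$ and $\min_{x>0}\Gamma(x)>0.885$ \cite{as}. Since $c(1-c)\le1/4$ and $\psi(1-c)=\psi(2-c)-1/(1-c)$, the first term is at least
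\[
 \frac2{0.586}+2\psi(1.4)-\frac2{0.414}+5.414\log2>2.2 .
\]
The density of $\log Y$ is the convolution square of the density of $\log Y_1$. It is therefore bounded by the squared $L^2$ norm of the latter, which is
\[
 K:=\frac{\Gamma(2-2c)}{4^{1-c}\,\Gamma(1-c)^2}=\frac{\Gamma(3/2-c)}{2\sqrt\pi\,\Gamma(1-c)} .
\]
Substituting $Y=y_0e^u$, we bound the subtracted term in (\ref{eq:der}) by
\[
 \frac{c^2K}{y_0}\int_0^\infty ue^{-u}du
 =\frac{c\,2^{3-c}\,\Gamma(3/2-c)}{\sqrt\pi\,\Gamma(2-c)}
 \le\frac{0.586\cdot2^{2.414}\cdot1.069}{0.885\sqrt\pi}<2.14 .
\]
Hence $J_\nu'(c)>0$.
\qed

\subsection{Proof of Theorem 4}

Put $c:=(d+1)N$. Here $D=d+2$ and $W_j=(j+1)_d\,(j-c)^2$. If $c=\ell\ge d$ is an integer, then $W_{\ell-d}>0=W_\ell$, so (\ref{eq:mono}) fails.

Let $c=\ell+1/2$. Then all $W_j$ are positive. For $j>c$, Lemma \ref{lem:cos} applies with
\[
 A_j=j+\frac{d+1}2+\frac{2(j-c)}d .
\]

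\subsubsection*{The case of large \boldmath$d$}

Suppose $c\le d^2/(3\log d)$. For $c<j<c+2d$, we have $A_j=O(d^2/\log d)$, while $\log\cos(\pi/D)=O(d^{-2})$. So $\Delta_j\ge1/2$ for these $j$ when $d$ is large, uniformly in $c$. For $j<c$, the inequality $|j+d-c|\ge1/2$ gives
\begin{align*}
 \frac{W_j}{W_{j+d}}
 &=\Big(\frac{j-c}{j+d-c}\Big)^2\prod_{i=1}^d\Big(1-\frac d{j+d+i}\Big)\\
 &\le(2d+1)^2\exp\Big(-\frac{d^2}{c+2d}\Big)\le d^{-1+o(1)} .
\end{align*}
For large $d$ this is at most $1/4$. By Lemma \ref{lem:back} and downward induction, $\Delta_j\ge1/2$ and $m^{(j)}$ is definite for every $j<c$. (The same constant $1/4$, imposed on all the ratios, is the condition for Hankel positivity in \cite{kv}.) Thus $c/(d+1)\in{\cal N}(g)$.

For $\ell\ge d$, these points are separated from each other by the excluded points $\ell/(d+1)$. Their number is at least $d^2/(3\log d)-d-1$, which exceeds $d^2/(4\log d)$ for large $d$.

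\subsubsection*{The case \boldmath$d=7$, $c=15/2$}

Here $A_{15}<22$, and $A_j<29$ for $14\le j\le21$. Since $\cos(\pi/9)>0.9396$, Lemma \ref{lem:cos} gives $\Delta_{15}>0.25$, and $\Delta_j>0.16$ for $14\le j\le21$. Direct evaluation gives
\[
 \frac{W_0}{W_7}=\frac{225}{3432}<0.07,\qquad
 \frac{W_1}{W_8}=\frac{1352}{6435}<0.22,
\]
and $W_j/W_{j+7}<0.05$ for $2\le j\le7$. By Lemma \ref{lem:back}, applied successively to $j=7,\dots,0$, we have $\Delta_j>0$ and $m^{(j)}$ is definite. Hence $15/16\in{\cal N}(\zeta^8\bar\zeta)$.
\qed

\begin{thebibliography}{99}
\bibitem{as} M. Abramowitz and I. A. Stegun, {\it Handbook of Mathematical Functions}, National Bureau of Standards, 1964, Chapter 6.
\bibitem{bhat} A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, {\it Sankhy\=a} {\bf 8} (1946) 1.
\bibitem{bjjs} P. Budzy\'nski, Z. J. Jab{\l}o\'nski, I. B. Jung and J. Stochel, Unbounded subnormal weighted shifts on directed trees, arXiv:1105.3641.
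\bibitem{gw} R. Gellar and L. J. Wallen, Subnormal weighted shifts and the Halmos--Bram criterion, {\it Proc. Japan Acad.} {\bf 46} (1970) 375.
\bibitem{gessner} M. Gessner and A. Smerzi, Hierarchies of frequentist bounds for quantum metrology: from Cram\'er-Rao to Barankin, {\it Phys. Rev. Lett.} {\bf 130} (2023) 260801.
\bibitem{hs} M. Hayashi and F. Sakaguchi, Subnormal operators regarded as generalized observables and compound-system-type normal extension related to su(1,1), {\it J. Phys. A} {\bf 33} (2000) 7793.
\bibitem{helstrom} C. W. Helstrom, {\it Quantum Detection and Estimation Theory}, Academic Press, 1976.
\bibitem{holevo} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{kv} O. M. Katkova and A. M. Vishnyakova, On sufficient conditions for the total positivity and for the multiple positivity of matrices, arXiv:math/0504183.
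\bibitem{ls} E. L. Lehmann and H. Scheff\'e, Completeness, similar regions, and unbiased estimation I, {\it Sankhy\=a} {\bf 10} (1950) 305.
\bibitem{lin} G. D. Lin and J. Stoyanov, On the moment determinacy of products of non-identically distributed random variables, arXiv:1406.1654.
\bibitem{luke} Y. L. Luke, {\it The Special Functions and Their Approximations}, Vol.~I, Academic Press, 1969.
\bibitem{reichert} M. Reichert, J. Navarro, G. Adesso, M. Gessner and M. Sanz, Quantum Barankin bounds beyond local unbiasedness: analytic results for Gaussian states via a right-division framework, arXiv:2609.10157.
\bibitem{schm} K. Schm\"udgen, {\it The Moment Problem}, Springer, 2017.
\bibitem{ss} J. Stochel and F. H. Szafraniec, On normal extensions of unbounded operators II, {\it Acta Sci. Math. (Szeged)} {\bf 53} (1989) 153.
\bibitem{symmetric} Symmetric Barankin bounds in Gaussian quantum metrology, preprint, arXiv:2612.27008.
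\bibitem{tsuda} Y. Tsuda, Bhattacharyya inequality for quantum state estimation, {\it J. Phys. A} {\bf 40} (2007) 793; arXiv:quant-ph/0611182.
\bibitem{wright} F. M. Wright, On the backward extension of positive definite Hamburger moment sequences, {\it Proc. Amer. Math. Soc.} {\bf 7} (1956) 413.
\bibitem{yuen-lax} H. P. Yuen and M. Lax, Multiple-parameter quantum estimation and measurement of nonselfadjoint observables, {\it IEEE Trans. Inform. Theory} {\bf 19} (1973) 740.
\end{thebibliography}

\end{document}
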